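\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathbf e}
\newcommand{\im}{\mathrm i}
\newcommand{\dv}{\operatorname{div}^{*}}

\title{\textbf{Product Laws in the Vector Witsenhausen Counterexample:\\
A Second-Variation Study of Tensorization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the vector Witsenhausen counterexample, the product of two optimal laws is a
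stationary point of the transport--estimation functional. We ask whether it is
stable. Let $J_d^\star$ be the optimal cost in dimension $d$, for control
penalty $k$ and isotropic prior variance $\sigma^2$, and let $k_\sigma<2$ be the
Lu--Li threshold below which affine control is suboptimal. For $k<k_\sigma$ we
prove that the product is not a local minimizer, and hence that
$J^\star_{a+b}<J^\star_a+J^\star_b$, in two regimes: for $k\ge4/3$, at every
$\sigma$ and in all dimensions; and for any fixed $k$ and dimensions, once
$\sigma$ is large. In the second regime the second-order response of the cost to
a shear is asymptotically minus the control cost of each block times the
estimation gain of the other, summed over the two blocks. The strict inequality
persists in the limit $\sigma\to\infty$ whenever both blocks beat affine control
in that limit, in particular for all $k\le0.749$. Finally, for arbitrary
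parameters, $J_d^\star=dJ_1^\star$ holds for every $d$ if and only if
$k\ge k_\sigma$.
\end{abstract}

\noindent\textbf{Keywords:} Witsenhausen counterexample; optimal transport;
tensorization; second variation; vector quantization.

\section{Introduction}

When independent plants must be controlled, the obvious design treats each one
separately. Under a nonclassical information pattern this design is suspect,
because a control action is also a signal, and signals can be coded jointly.
Witsenhausen's counterexample~\cite{W} is the simplest setting in which to
decide the matter.

Zhu~\cite{Z} studies the counterexample as a variational problem over the law of
the controlled state. He computes the second variation at the scalar Gaussian
critical points. In the vector problem he shows that a product of stationary
laws is stationary, and leaves open whether the optimum tensorizes. These
computations suggest a question that does not seem to have been asked:
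\emph{what is the second variation at a product of optimal laws?} The difficulty
is that a nonlinear optimizer has no known formula, may jump, and may improve on
affine control by an arbitrarily small amount. We find directions along which
the second variation depends only on a few moments of the unknown optimizers,
and we determine its sign from relations among those moments.

\paragraph{Contributions.}
\begin{itemize}
\item \emph{Instability of products.} A product of nonlinear optimizers is not
locally optimal if $k\ge4/3$, or if $\sigma$ is large in terms of $k$ and the
dimension (Theorem~\ref{thm:main}). In these regimes two coordinates already
suffice for joint control to pay.
\item \emph{A shear formula.} We compute the effect of tilting one block against
the other (Proposition~\ref{prop:shear}). The resulting gain survives as
$\sigma\to\infty$ if both blocks keep an advantage over affine control
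(Theorem~\ref{thm:limit}).
\item \emph{Tensorization.} The scalar optimum tensorizes to all dimensions
exactly when it is affine (Theorem~\ref{thm:all}).
\end{itemize}

\paragraph{Organization.}
This section states the problem and the results, and Section~\ref{sec:related}
discusses earlier work. Section~\ref{sec:moments} derives the moment relations.
Section~\ref{sec:second} computes the second variation and treats $k\ge4/3$.
Section~\ref{sec:strong} treats large $\sigma$, Section~\ref{sec:all} treats
arbitrary parameters, and Section~\ref{sec:end} concludes.

\subsection{The Vector Problem}

Let $X_0\sim P=\mathcal N(0,\sigma^2\mathrm{Id})$ and
$N\sim\mathcal N(0,\mathrm{Id})$ be independent in $\R^d$. An encoder chooses $Y$
as a function of $X_0$, and a decoder estimates $Y$ by $m(Z)$, where $Z=Y+N$.
The cost of the pair is
\[
k^2\,\E|Y-X_0|^2+\E|Y-m(Z)|^2 ,
\]
and $J_d^\star=J_d^\star(k,\sigma)$ is its infimum. For a law $Q$ with finite
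second moment put
\[
J(Q)=k^2\,\mathcal W_2^2(P,Q)+\operatorname{mmse}(Q).
\]
Here $\mathcal W_2$ is the Wasserstein distance and $\operatorname{mmse}(Q)$ is
the least estimation error when $Y\sim Q$. Local minimality always refers to
$\mathcal W_2$. Both terms of $J$ add over product laws, so
$J^\star_{a+b}\le J^\star_a+J^\star_b$.

The cost $J_d^\star$ is at most $d$. It is nondecreasing in $\sigma$, since an
independent summand of $X_0$ can be revealed to both controllers and subtracted.
Hence the limit $j_d(k):=\lim_{\sigma\to\infty}J_d^\star(k,\sigma)$ exists. The
best affine cost tends to $d$.

\subsection{Imported Facts}

\begin{fact}[Transport formulation \cite{WV,Z}]
$J_d^\star=\min_QJ(Q)$. Every minimizer is realized by an optimal pair, made of
the optimal transport map and the posterior mean $m(z)=\E[Y\mid Z=z]$. The latter
satisfies the standard identity $Dm(z)=\operatorname{Cov}(Y\mid Z=z)$.
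\end{fact}

Let $\tau\in(0,\sigma)$ be the largest root of the Gaussian stationarity equation
$k^2(\sigma-\tau)=\tau/(1+\tau^2)^2$. We use throughout
\begin{equation}\label{eq:par}
\delta=\frac1{1+\tau^2},\qquad \beta=1-\delta=\delta\tau^2,\qquad r=\sqrt\beta,
\qquad K=k^2+\delta^2=\frac{k^2\sigma}{\tau}.
\end{equation}

\begin{fact}[Scalar affine threshold {\cite[Theorem 1 and \S4]{LL}}]\label{fact:LL}
Put $k_\sigma=0$ for $\sigma\le\frac12$. Otherwise put
$k_\sigma=(2-q)\sqrt{1-q^2}$, where $q\in(0,1)$ solves
$\sigma^2q(2-q)(1+q)^2=1$. If $k<k_\sigma$, no affine pair is optimal for $d=1$.
If $k\ge k_\sigma$, then $K\ge(1+r)^2$ and an affine pair is optimal for $d=1$.
\end{fact}

The threshold $k_\sigma$ tends to $2$ as $\sigma\to\infty$, and it is about
$1.98$ at $\sigma=5$.

\subsection{Main Results}

\begin{theorem}[Instability of products]\label{thm:main}
Let $0<k<k_\sigma$, and let $Q_A,Q_B$ be minimizers in dimensions $a,b\ge1$.
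Assume one of the following.
\begin{enumerate}
\item[\textup{(a)}] $k\ge4/3$.
\item[\textup{(b)}] $k\ge k_0$ and $\sigma\ge\sigma_0$, where $k_0>0$ is arbitrary
and $\sigma_0<\infty$ depends only on $k_0$ and $a+b$.
\end{enumerate}
Then $Q_A\otimes Q_B$ is not a local minimizer of $J$. In particular
$J^\star_{a+b}<J^\star_a+J^\star_b$.
\end{theorem}

In either regime, therefore, no minimizer is a product across a nontrivial
orthogonal splitting of the space. The case $a=b=1$ gives
$J_d^\star<dJ_1^\star$ for all $d\ge2$, with $\sigma_0$ independent of $d$.

\begin{theorem}[Strict subadditivity in the limit]\label{thm:limit}
If $j_a(k)<a$ and $j_b(k)<b$, then $j_{a+b}(k)<j_a(k)+j_b(k)$. The hypothesis
holds for all $a,b\ge1$ when $0<k^2<8\bigl(1-\sqrt{1-e^{-2}}\bigr)$.
\end{theorem}

This range is $k<0.7490\ldots$. It extends past the value $2/e=0.7357\ldots$ at
which the Gaussian loses second-variation stability for large $\sigma$~\cite{Z}.

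\begin{theorem}[Tensorization]\label{thm:all}
Let $k,\sigma>0$. If $k\ge k_\sigma$, then $J_d^\star=dJ_1^\star$ for every $d$. If
$k<k_\sigma$, then $J_d^\star<dJ_1^\star$ for all $d\ge d_0(k,\sigma)$.
\end{theorem}

\section{Related Work}\label{sec:related}

\paragraph{The scalar problem.}
The transport formulation is due to Wu and Verd\'u~\cite{WV}. Lu and Li~\cite{LL}
found the affine threshold. They write the cost relative to the Gaussian
critical point and bound Fisher information by transport cost, building
on~\cite{CEP}. Identity~\eqref{eq:gain} and the second inequality of
Lemma~\ref{lem:fisher} are the vector forms of these two steps, and we claim no
novelty for them. Quartz et al.~\cite{QSDL} develop a second-variation calculus
at nonlinear scalar optimizers. They prove that optimizers jump at the classical
parameters and that the jumps are stable. Our perturbations couple two
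optimizers, and we assume neither continuity nor symmetry of the encoder.

\paragraph{The vector problem.}
Grover, Park and Sahai~\cite{GPS} and Grover, Wagner and Sahai~\cite{GWS}
determine the finite- and infinite-dimensional costs up to constant factors.
Their bounds separate long vectors from scalars when $k$ is small and $\sigma$ is
large. Constant-factor bounds cannot do so near $k_\sigma$, where the costs per
coordinate in all dimensions approach the same value.

\paragraph{Quantizers and patterns.}
The nearest analogue of Theorem~\ref{thm:main} that we know concerns lattice
quantizers. Agrell and Allen~\cite{AA} improve a product lattice by a triangular
change of its generator matrix. In our problem a shear also changes the
estimation error, and the prior has no translation invariance. The test of
\S\ref{sec:zigzag} is modelled on the zigzag instability of stripe
patterns~\cite{CH}. Rotating two copies of an optimizer, as in
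Section~\ref{sec:all}, is a familiar device in Gaussian extremal
problems~\cite{L,GN}.

\section{Moment Relations at an Optimal Pair}\label{sec:moments}

\subsection{The Cost Relative to the Gaussian Critical Point}

Put $X=(\tau/\sigma)X_0$, with density $\gamma$. Regard the encoder as a map
$Y=f(X)$, and write
\[
u=Y-X,\qquad s(z)=m(z)-\beta z,\qquad \Delta=Y-m(Z).
\]
Inside expectations, $s$, $m$ and their derivatives are evaluated at $Z$. We write
$\E_y$ for expectation with $Y$ frozen at $y$, so that $Z=y+N$. Let
\[
\Psi(y)=\E_y|\Delta|^2,\qquad
V(y)=\Psi(y)-\delta^2|y|^2-d\beta^2=\E_y\bigl[|s|^2-2s\cdot(y-\beta Z)\bigr].
\]
Since $k^2X_0=KX$, completing the square shows that any pair costs
$dJ_\tau+\mathcal E$. Here $J_\tau=k^2(\sigma-\tau)^2+\beta$ is a scalar affine
cost, and
\begin{equation}\label{eq:excess}
\mathcal E=\E\bigl[K|u|^2+V(Y)\bigr]
=\E\bigl[K|u|^2+|s|^2+2s\cdot(N-\delta Z)\bigr].
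\end{equation}

\begin{lemma}[First-order conditions and moments]\label{lem:reg}
For an optimal pair, $U(x):=\min_y\{K|y-x|^2+V(y)\}$ is locally Lipschitz, and
almost surely
\begin{equation}\label{eq:foc}
U(X)=K|u|^2+V(Y),\qquad \nabla U(X)=\nabla V(Y)=-2Ku .
\end{equation}
The map $f$ is the gradient of a convex function. The functions $m$, $V$ and their
derivatives have polynomial growth. For $k\ge k_0$ and $p<\infty$, the $L^p$ norms
of $u$, $\Delta$, $\delta Z$, $s(Z)$ and $Ds(Z)$ are bounded in terms of $p,d,k_0$
only.
\end{lemma}

\begin{proof}
As in \cite[Lemma 2.1]{ET}, the posterior reweights the law of $Y$ by a
decreasing function of $|y-z|$. Therefore
\begin{equation}\label{eq:post}
\E\bigl[|Y-z|^p\mid Z=z\bigr]\le\E|Y-z|^p .
\end{equation}
In particular $|m(z)|\le2|z|+\|Y\|_2$, and $\Psi$ is smooth. By optimality, $Y$
almost surely attains the minimum that defines $U(X)$. The function
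$K|x|^2-U(x)$ is a finite supremum of affine functions, and $2KY$ is a subgradient
of it at $X$. This gives \eqref{eq:foc} and the claim on $f$.

The identities $\Delta=\E[N\mid Z]-N$ and $Dm=\operatorname{Cov}(N\mid Z)$ bound
$\Delta$ and $Ds$. The first-order condition reads
$2k^2(X_0-Y)=\nabla\Psi(Y)=\E[2\Delta+|\Delta|^2N\mid Y]$. Together with
$\sigma-\tau\le k^{-2}$, it bounds $u$. Since $\delta\tau\le1$, we also bound
$\delta Z$ and $s=\delta Z-\E[N\mid Z]$. Thus $Y$ has all moments. The derivatives
of $m$ are posterior cumulants, so \eqref{eq:post} gives polynomial growth.
\end{proof}

\subsection{Identities}

For a coordinate $i$, let $R_i=\nabla s_i(Z)\cdot\Delta$ and define
\begin{gather*}
W_i=\E u_i^2,\qquad I_i=\E s_i^2,\qquad \Gamma_i=\E|\nabla s_i|^2,\qquad
t_i=\E[u_is_i],\qquad \varrho_i=\E[u_iR_i],\\
\mu_i=\E[X_iu_i],\qquad M_i=\E Y_i^2-\tau^2=2\mu_i+W_i .
\end{gather*}
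For a smooth function $g$ of $y$ put
$\ell_i(g)=\tau^{-2}\E[X_ig(Y)]-\E\,\partial_ig(Y)$, and let
\[
H_i=K\mu_i/\tau^2+\tfrac12\E\,\partial_i^2V(Y),\qquad L_i=\ell_i(\E_ys_i).
\]
A symbol without subscript, or with a block as subscript, denotes the sum over
the corresponding coordinates. Since $\E[Y-\beta Z\mid Z]=s$, we have
$\E V(Y)=-I$. Hence
\begin{equation}\label{eq:gain}
J_d^\star=dJ_\tau+KW-I .
\end{equation}

\begin{lemma}[Moment identities]\label{lem:id}
For an optimal pair and each coordinate $i$,
\begin{gather}
\E[Y_is_i]=\beta\delta M_i+I_i,\qquad
\E[N_is_i]=\E\,\partial_is_i=\delta^2M_i-I_i,\label{eq:s}\\
\E[Y_iR_i]=-\E[N_iR_i]=\Gamma_i+\beta\,\E\,\partial_is_i,\qquad
\varrho_i=KW_i-\delta t_i,\label{eq:R}\\
K(\mu_i+W_i)=\Gamma_i+(\delta-\beta)I_i+2\beta\delta^2M_i,\label{eq:virial}\\
\beta H_i=\Gamma_i+\delta(I_i-KW_i),\qquad \beta L_i=I_i-\delta t_i,\qquad
\ell_i(\E_yR_i)=H_i-\delta L_i .\label{eq:HL}
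\end{gather}
\end{lemma}

\begin{proof}
We have $\E[Z_is_i]=\E[Z_i(Y_i-\beta Z_i)]=\delta M_i$ and
$\E[Y_is_i]=\E[(\beta Z_i+s_i)s_i]$. Subtraction and Gaussian integration by parts
give \eqref{eq:s}. The first part of \eqref{eq:R} follows from
$\E[R_i\mid Z]=0$ and $\E[Y_i\Delta\mid Z]=\nabla m_i=\beta\e_i+\nabla s_i$.

Since $Ds$ is symmetric, differentiating $V$ gives
\begin{equation}\label{eq:dV}
\partial_iV(y)=-2\,\E_y[R_i+\delta s_i].
\end{equation}
By \eqref{eq:foc}, $Ku_i=\E[R_i+\delta s_i\mid Y]$. Multiplying by $u_i$ gives
$\varrho_i$, and multiplying by $Y_i$ gives \eqref{eq:virial}.

Differentiate \eqref{eq:dV} through the Gaussian kernel. This gives
$\partial_i^2V=-2\E_y[\partial_is_i+N_i(R_i+\delta s_i)]$, so
$\frac12\E\,\partial_i^2V=\Gamma_i-2\delta(\delta^2M_i-I_i)$. Eliminating $K\mu_i$
by \eqref{eq:virial} yields the formula for $H_i$. The formula for $L_i$ follows
from \eqref{eq:s} and $X_i=Y_i-u_i$. Finally,
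$\ell_i(-\frac12\partial_iV)=H_i$ by \eqref{eq:foc}, and \eqref{eq:dV} gives the
last identity.
\end{proof}

\subsection{Fisher Information and Transport}

\begin{lemma}\label{lem:fisher}
For an optimal pair and every $\vartheta>0$,
\[
2t\ge(2-\vartheta)I-\beta W/\vartheta,\qquad\text{and consequently}\qquad
I\le(1+r)^2W .
\]
\end{lemma}

\begin{proof}
Let $F(x,z)=\beta^{-1}[\vartheta s(z)\cdot(x-\beta z)-\frac12\vartheta^2|s(z)|^2]$.
Given $X+N$, the vector $X-\beta(X+N)$ has law $\mathcal N(0,\beta\,\mathrm{Id})$.
Hence $\E e^{F(X,X+N)}=1$. A Gaussian change of mean and Jensen's inequality give
\[
\log\E e^{F(x,x+N)}\ge\E F(x,y+N)-\tfrac12|y-x|^2\qquad\text{for all }x,y.
\]
Put $y=f(x)$, integrate against $\gamma$, and apply Jensen's inequality again. We
obtain $\vartheta(I-t)-\frac12\vartheta^2I\le\frac12\beta W$, which is the first
claim. For the second, take $\vartheta=r/(1+r)$ and use
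$2t\le I/(1+r)+(1+r)W$.
\end{proof}

\begin{corollary}\label{cor:range}
If $k\ge k_\sigma$, then $J_d^\star=dJ_1^\star$. If $k<k_\sigma$, every optimal pair
in every dimension satisfies
\begin{equation}\label{eq:range}
0<KW<I\le(1+r)^2W\le4W,\qquad |t|\le(1+r)W .
\end{equation}
\end{corollary}

\begin{proof}
In the first case, Fact~\ref{fact:LL}, \eqref{eq:gain} and
Lemma~\ref{lem:fisher} give $J_d^\star\ge dJ_\tau\ge dJ_1^\star$. In the second,
$J_d^\star\le dJ_1^\star<dJ_\tau$, so $KW<I$. The remaining bounds follow from the
lemma and $|t|\le\sqrt{IW}$.
\end{proof}

\section{The Second Variation}\label{sec:second}

From now on, the \emph{product pair} runs optimal pairs for $Q_A$ and $Q_B$ on
two blocks $A,B$ of coordinates. Its functions $U=U_A+U_B$ and $V=V_A+V_B$ satisfy
\eqref{eq:foc}. In expressions that involve both blocks, $i\in A$ and $j\in B$.
Let $\dv\eta=x\cdot\eta/\tau^2-\operatorname{div}\eta$, so that
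$\E[g\,\dv\eta]=\E[\nabla g\cdot\eta]$ for functions of $X$.

\subsection{A Necessary Condition That Allows Jumps}

\begin{proposition}\label{prop:second}
Consider an optimal pair, or a product pair whose law is a local minimizer. Let
$\eta(x),\zeta(x)$ be smooth vector fields, bounded together with their
derivatives. Let $h(z)$ be a vector field of polynomial growth, and put
$\psi(y)=-2\E_y[h\cdot\Delta]$. Then
\begin{equation}\label{eq:second}
\begin{split}
\E|h|^2+K\langle Du,\eta\otimes\eta\rangle+K\E|\eta+\zeta|^2
&+\tfrac12\E[\zeta^\top D^2V(Y)\zeta]\\
&+\E[\psi(Y)\dv\eta+\nabla\psi(Y)\cdot\zeta]\ \ge\ 0 .
\end{split}
\end{equation}
Here $\langle Du,\eta\otimes\eta\rangle:=\sum_l\E[u_l\dv(\eta_l\eta)]$ is
$\E[\eta^\top Du\,\eta]$ read in the sense of distributions.
\end{proposition}

\begin{proof}
For small $\epsilon$ define $\xi$ by $X=\xi-\epsilon\eta(\xi)$. Use the encoder
$f(\xi)+\epsilon\zeta(\xi)$ and the decoder $m+\epsilon h$. The density of $\xi$
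relative to $\gamma$ is $\Lambda_\epsilon=1+\epsilon\dv\eta+O(\epsilon^2)$, and it
is smooth in $\epsilon$ with values in every $L^p(\gamma)$, $p<\infty$. In
particular the perturbed laws converge in $\mathcal W_2$. By \eqref{eq:foc}, the
excess cost given $\xi$ is
\[
U-\epsilon\nabla U\cdot\eta+\epsilon\psi+\epsilon^2\bigl(K|\eta+\zeta|^2
+\tfrac12\zeta^\top D^2V\zeta+\nabla\psi\cdot\zeta+\E_y|h|^2\bigr)+O(\epsilon^3),
\]
with a remainder of polynomial growth in $y=f(\xi)$.

If $U$ is smooth with compact support, Taylor's formula and the identity
$\int U(\xi-\epsilon\eta)\Lambda_\epsilon\gamma=\int U\gamma$ show that the
$\epsilon^2$ coefficient of
$\int(U-\epsilon\nabla U\cdot\eta)\Lambda_\epsilon\gamma$ equals
$-\frac12\sum_l\E[\partial_lU\dv(\eta_l\eta)]$. Both expressions are continuous in
$U\in H^1(\gamma)$, so they agree for our $U$ as well. Thus \eqref{eq:second} is
the $\epsilon^2$ coefficient of a cost that has a local minimum at $\epsilon=0$.
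\end{proof}

For a product pair, $Du$ and $D^2V$ are block diagonal. Our test fields will have
components in one block multiplied by a function of the \emph{other} block. That
function is never differentiated in \eqref{eq:second}. By approximation, it may
be any element of $L^4(\gamma)$.

\subsection{Proof of Theorem~\ref{thm:main}(a)}

\emph{Step 1: the parameters.} By \eqref{eq:range},
$k^2<(1+r)^2-\delta^2=r(2-r)(1+r)^2$. The right side increases with $r$ and equals
$27/16$ at $r=\frac12$. Since $k^2\ge16/9>27/16$, we get $r>\frac12$. Moreover
\[
2\delta(1+r)-\delta^2=(1-r)(1+r)^3\le27/16<k^2 .
\]
Thus $K>2\delta(1+r)$, and \eqref{eq:range} gives
\begin{equation}\label{eq:pos}
KW-2\delta t\ge0\qquad\text{in each block.}
\end{equation}

\emph{Step 2: translating one block.} By \eqref{eq:HL} and \eqref{eq:range}, each
block has $H>0$ and $\Gamma\le\beta H$. Apply \eqref{eq:second} to a single block
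with $\eta=-\zeta=\e_i$ and $h=r^{-1}\nabla s_i$, so that
$\psi=-2r^{-1}\E_yR_i$. Summing over $i$ gives
\[
0\le\Gamma/\beta+H-\tfrac2r(H-\delta L)\le2H-\tfrac2r(H-\delta L).
\]
Since $\delta=(1-r)(1+r)$, this says
\begin{equation}\label{eq:LH}
L\ge H/(1+r)\qquad\text{in each block.}
\end{equation}

\emph{Step 3: letting each block translate the other.} For the product pair take
\[
\eta=-\zeta=u_j\e_i+u_i\e_j,\qquad h=\tfrac34\nabla(s_is_j).
\]
Then $\psi=-\frac32(\E_yR_i\,\E_ys_j+\E_ys_i\,\E_yR_j)$. Every term of
\eqref{eq:second} factors over the two blocks. By Lemma~\ref{lem:id}, the sum of
its left side over $i\in A$ and $j\in B$ is $F_{AB}+F_{BA}$, where
\begin{align*}
F_{AB}&=\tfrac9{16}\Gamma_AI_B+H_AW_B
-\tfrac32\bigl[(H_A-\delta L_A)t_B+L_A\varrho_B\bigr]\\
&=\tfrac9{16}\Gamma_AI_B+H_AW_B
-\tfrac32\bigl[H_At_B+L_A(KW_B-2\delta t_B)\bigr].
\end{align*}

\emph{Step 4: the sign.} By $\Gamma_A\le\beta H_A$, \eqref{eq:pos} and
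\eqref{eq:LH},
\[
\frac{F_{AB}}{H_A}\le\frac9{16}r^2I_B+W_B-\frac32(2r-1)t_B-\frac{3KW_B}{2(1+r)} .
\]
Lemma~\ref{lem:fisher} with $\vartheta=3r/4$ gives
$2t_B\ge(2-\frac34r)I_B-\frac43rW_B$. Put $x=I_B/W_B\in[\frac{16}9,4]$. Using
$r>\frac12$ and $K\ge\frac{16}9$, we obtain
\[
\frac{F_{AB}}{H_AW_B}\le
\frac3{16}(9r^2-19r+8)\,x+1+r(2r-1)-\frac8{3(1+r)} .
\]
The right side is affine in $x$ and convex in $r\in[\frac12,1]$. At
$x=\frac{16}9$ and $x=4$, its values are $-\frac{19}{36}$ and $-\frac{31}{144}$
for $r=\frac12$, and $0$ and $-\frac56$ for $r=1$. As $r<1$, it is negative.
Hence $F_{AB}<0$, and likewise $F_{BA}<0$. So \eqref{eq:second} fails for some
pair $(i,j)$.\qed

\section{The Strong-Signal Regime}\label{sec:strong}

In this section $k\in[k_0,2]$, the dimensions are fixed, and $\sigma\to\infty$.
For large $\sigma$ the stationarity equation has a root in $(\sigma/2,\sigma)$, so
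$\tau\to\infty$ and $\delta\to0$. Constants and $o(1)$ terms are uniform in $k$ and
in the choice of optimizers.

The sign of the shear will be decided by $\Gamma-I$. We first evaluate this
quantity up to an absolute error $o(1)$. That is not enough when $W$ is itself
small, so a second test supplies a bound with relative precision.

\subsection{Varying the Prior}

\begin{lemma}\label{lem:soft}
Every optimal pair satisfies $\mu=o(1)$ and $\Gamma-I=KW+o(1)$.
\end{lemma}

\begin{proof}
Let $U_0(x)=\min_y\{k^2|y-x|^2+\Psi(y)\}\ge0$, the cost given $X_0=x$.

\emph{Step 1: tails.} Fix $\rho\ge\sigma$. Replace the decoder by the identity on
$\{|z|>\rho\}$, and take $Y=X_0$ on $\{|X_0|>2\rho\}$. We have $|m(z)|\le C\rho$ for
$|z|\le\rho$. So the new cost at a state $|x|>2\rho$ is at most
$d+C|x|^2\Pr(|N|>|x|/2)\le C$. Optimality and Lemma~\ref{lem:reg} give
\[
\E[U_0(X_0);\,|X_0|>2\rho]\le\E[|N|^2;\,|Z|>\rho]+C\Pr(|X_0|>2\rho)
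\le C(\sigma/\rho)^5 .
\]
Together with $\E U_0(X_0)\le d$, this yields
$\E[U_0(X_0)(1+|X_0/\sigma|^4)]\le C$.

\emph{Step 2: comparison with other variances.} Put
$\varphi(c)=\E U_0(cX_0)$. Then $\varphi(c)\ge J_d^\star(k,c\sigma)$, with equality
at $c=1$. Monotonicity in $\sigma$ gives $\varphi'(1)\ge0$. Differentiating the
Gaussian density and using Step~1 gives $|\varphi''|\le C$ on $[\frac12,1]$.

The functions $J_d^\star$ and $j_d$ are concave in $k^2$, hence continuous. By
Dini's theorem $J_d^\star\uparrow j_d$ uniformly on $[k_0,2]$. For
$0<\epsilon\le\frac12$ it follows that
\[
-o(1)\le\varphi(1-\epsilon)-\varphi(1)\le-\epsilon\varphi'(1)+C\epsilon^2 .
\]
Therefore $\varphi'(1)=-2k^2\E[X_0\cdot(Y-X_0)]$ tends to $0$. So does
$\mu=(\tau/\sigma)\E[X_0\cdot(Y-X_0)]+d\tau^2\delta^2/k^2$. The second claim now
follows from \eqref{eq:virial}.
\end{proof}

\subsection{The Zigzag Test}\label{sec:zigzag}

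\begin{lemma}\label{lem:zigzag}
Let $k<k_\sigma$ and let $\sigma$ be large. If $Q_A\otimes Q_B$ is a local
minimizer, then
\begin{equation}\label{eq:pressure}
\Gamma\ge I+\tfrac12KW\qquad\text{in each block.}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a long wave.} Let $\omega=\tau^{-1/3}$, $v=e^{\im\omega Y_j}$ and
$\hat v=e^{\im\omega m_j(Z)}$. We add the inequalities \eqref{eq:second} for the
real and imaginary parts of
\[
\eta=v\,\e_i+\im\omega u_ie^{\im\omega X_j}\e_j,\qquad \zeta=-v\,\e_i,\qquad
h=\nabla(s_i\hat v).
\]
Write $\alpha_j=\E\Delta_j^2\in[0,1]$ and $g_j=\E|\nabla m_j|^2$. Let $\simeq$ denote
equality up to $C\omega^3(\Gamma_i+I_i+W_i)$. By \eqref{eq:R} and \eqref{eq:HL},
\[
H_i\simeq\ell_i(\E_yR_i)\simeq\Gamma_i,\qquad L_i\simeq I_i,\qquad
\varrho_i\simeq KW_i .
\]
As $|\mu_j|\le C\tau$, the first four terms of \eqref{eq:second} contribute
\[
\Gamma_i+\omega^2I_ig_j+H_i+\omega^2KW_i(1+\mu_j/\tau^2)
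\simeq2\Gamma_i+\omega^2(I_ig_j+KW_i).
\]

\emph{Step 2: the cross term.} Here
$\psi=-2\bigl(\E_yR_i\,\E_y\hat v+\E_ys_i\,\E_y[\nabla\hat v\cdot\Delta]\bigr)$. We
have $\hat v\bar v=e^{-\im\omega\Delta_j}$, $\E[\Delta\mid Z]=0$ and
$\E[\Delta_j\Delta\mid Z]=\nabla m_j$. Hence
\[
\E[\hat v\bar v]=1-\tfrac12\omega^2\alpha_j+O(\omega^3),\qquad
\E[\bar v\,\nabla\hat v\cdot\Delta]=\omega^2g_j+O(\omega^3).
\]
The $\e_i$ components of $\eta$ and $\zeta$ therefore contribute
\[
-2\operatorname{Re}\bigl\{\ell_i(\E_yR_i)\,\E[\hat v\bar v]
+L_i\,\E[\bar v\,\nabla\hat v\cdot\Delta]\bigr\}
\simeq-2\Gamma_i+\omega^2(\Gamma_i\alpha_j-2I_ig_j).
\]
Applying $\dv$ to the $\e_j$ component of $\eta$ gives
$u_i(\omega^2+\im\omega X_j/\tau^2)e^{\im\omega X_j}$. In $L^2$ we have
$\hat ve^{-\im\omega X_j}=1+O(\omega)$, $\nabla\hat v\cdot\Delta=O(\omega)$ and
$X_j/\tau^2=O(\omega^3)$. So this component contributes
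$\simeq-2\omega^2\varrho_i\simeq-2\omega^2KW_i$.

\emph{Step 3: conclusion.} Add the contributions, divide by $\omega^2$, and sum
over $i\in A$:
\begin{equation}\label{eq:zig}
\alpha_j\Gamma_A-g_jI_A-KW_A\ge-C\omega(\Gamma_A+I_A+W_A).
\end{equation}
Now $\alpha_j=\beta+\E\,\partial_js_j$ and
$g_j=\beta^2+2\beta\E\,\partial_js_j+\Gamma_j$. By \eqref{eq:s},
$g_j-\alpha_j=\Gamma_j-I_j+O(\delta)$. Lemma~\ref{lem:soft} thus provides
$j\in B$ with $g_j\ge\alpha_j-o(1)$.

Suppose \eqref{eq:pressure} fails in block $A$. Then $\Gamma_A+I_A\le CW_A$ by
\eqref{eq:range}, and \eqref{eq:zig} gives
$\frac12KW_A\ge\alpha_j(\Gamma_A-I_A)\ge(K-o(1))W_A$. This is impossible for large
$\sigma$, because $W_A>0$ and $K\ge k_0^2$. The same argument applies to $B$.
\end{proof}

\subsection{The Shear}

We now run the two controllers along axes that are not quite perpendicular.
Define $S_{ij}$ by
\begin{equation}\label{eq:S}
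\begin{split}
\beta^2S_{ij}={}&-\Gamma_iI_j-\Gamma_jI_i+2\beta I_iI_j
+2\delta(\varrho_it_j+\varrho_jt_i-\beta t_it_j)\\
&+\tfrac12\beta\delta\bigl[KW_iW_j-(K-4\beta\delta^2)M_iM_j\bigr].
\end{split}
\end{equation}

\begin{proposition}[Shear formula]\label{prop:shear}
Let $\tau\ge1$. Let $\theta_i(x_A)$ and $\theta_j(x_B)$ have finite $C^1$ norm, and
suppose that $\kappa:=\|\theta_i-u_i\|_4+\|\theta_j-u_j\|_4\le1$. There is a family
of pairs whose laws tend to $Q_A\otimes Q_B$ in $\mathcal W_2$ as $\epsilon\to0$ and
whose costs satisfy
\[
\tfrac12\bigl(\mathcal J(\epsilon)+\mathcal J(-\epsilon)\bigr)
\le J_a^\star+J_b^\star+(S_{ij}+C\kappa)\epsilon^2+C'|\epsilon|^3
\qquad(|\epsilon|\le1/C').
\]
Here $C$ depends only on $k_0,a,b$, and $C'$ depends also on the two $C^1$ norms.
\end{proposition}

\begin{proof}
\emph{Step 1: oblique coordinates.} Let
$G=\mathrm{Id}+\epsilon(\e_i\e_j^\top+\e_j\e_i^\top)$, and let a prime on $X,Y,N,Z$
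denote multiplication by $G^{1/2}$. Then $X'\sim\mathcal N(0,\tau^2G)$ and
$N'\sim\mathcal N(0,G)$. For the decoder $\beta Z+G^{1/2}\varsigma(Z')$, formula
\eqref{eq:excess} becomes
\[
\mathcal E=\E\bigl[K(Y'-X')^\top G^{-1}(Y'-X')+\varsigma^\top G\varsigma
+2\varsigma\cdot(N'-\delta Z')\bigr].
\]
With $f$ and $s$ taken from the product pair, and $\chi=s_is_j$, choose
\[
X'=\xi-\epsilon\bigl(\theta_j(\xi_B)\e_i+\theta_i(\xi_A)\e_j\bigr),\qquad
Y'=f(\xi),\qquad \varsigma=s+\epsilon\beta^{-1}\nabla\chi .
\]
For small $\epsilon$ the first equation defines a diffeomorphism, with Jacobian
$1-\epsilon^2\partial_i\theta_i\,\partial_j\theta_j$.

We compute by changing measure, so that $(\xi,N')$ has the unperturbed law of
$(X,N)$. The integrand is a polynomial in $u,\theta,s,Ds,N,\delta Z$, with
coefficients smooth in $\epsilon$. The two density ratios and their first three
$\epsilon$-derivatives are bounded in $L^4$ for $|\epsilon|\le1/C'$, uniformly in
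$\tau\ge1$. Lemma~\ref{lem:reg} then gives the uniform cubic remainder and the
convergence of the laws. It remains to find the $\epsilon^2$ coefficient. Below we
replace $\theta$ by $u$ once no derivative of $\theta$ remains. Each replacement
changes the coefficient by at most $C\kappa$.

\emph{Step 2: the densities.} The density ratio of $N'$ is
$1+\epsilon N_iN_j+O(\epsilon^2)$. On the $(i,j)$ plane, the quadratic form of
$G^{-1}$ at $(p+\epsilon\dot p,\,q+\epsilon\dot q)$ equals
\begin{equation}\label{eq:form}
p^2+q^2+2\epsilon(p\dot p+q\dot q-pq)
+\epsilon^2\bigl[(p-\dot q)^2+(q-\dot p)^2\bigr]+O(\epsilon^3).
\end{equation}
So the density ratio of $\xi$ is $1+\epsilon D_1+\epsilon^2D_2+O(\epsilon^3)$, where
\[
D_1=\frac{X_iX_j+X_i\theta_j+\theta_iX_j}{\tau^2},\qquad
D_2=\frac{1+D_1^2}2-\frac{(X_i+\theta_i)^2+(X_j+\theta_j)^2}{2\tau^2}
-\partial_i\theta_i\,\partial_j\theta_j .
\]
At $\theta=u$ we have $D_1=(Y_iY_j-u_iu_j)/\tau^2$. Integrating $D_2$ over block $B$
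gives
\[
\E[D_2\mid X_A]=\frac{\E(X_j+\theta_j)^2-\tau^2}{2\tau^2}\,\dv(X_i\e_i)
+\frac{\E[X_j\theta_j]}{\tau^2}\,\dv(\theta_i\e_i).
\]
Since $\nabla U=-2Ku$, the quantity $\E[D_2U_A]$ becomes
$-K\tau^{-2}(M_j\mu_i+2\mu_jW_i)$ at $\theta=u$.

\emph{Step 3: the terms without $\nabla\chi$.} Each block of $N'$ is standard
normal. By \eqref{eq:form}, with $\theta=u$ and $\varsigma=s$, the excess cost given
$\xi$ is
\[
U_A+U_B+2\epsilon Ku_iu_j+2\epsilon\,\E[s_is_j\mid\xi]+O(\epsilon^3).
\]
The first three terms contribute
\begin{equation}\label{eq:T1}
\E[D_2(U_A+U_B)]+2K\E[D_1u_iu_j]=\frac K{2\tau^2}(W_iW_j-M_iM_j).
\end{equation}
By \eqref{eq:s}, the fourth contributes
\begin{equation}\label{eq:T2}
2\E[(D_1+N_iN_j)s_is_j]=2\delta^3M_iM_j+\frac2\beta(I_iI_j-\delta t_it_j).
\end{equation}

\emph{Step 4: the decoder correction.} We have
$Gs+N-\delta Z=-\Delta+\epsilon(s_j\e_i+s_i\e_j)$ and
$\nabla\chi\cdot\Delta=R_is_j+s_iR_j$. Hence the terms containing $\nabla\chi$
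contribute
\[
\frac{\Gamma_iI_j+\Gamma_jI_i}{\beta^2}+\frac2\beta\Bigl(I_j\E\,\partial_is_i
+I_i\E\,\partial_js_j-\E\bigl[(D_1+N_iN_j)(R_is_j+s_iR_j)\bigr]\Bigr).
\]
By \eqref{eq:s} and \eqref{eq:R},
\[
\E[(D_1+N_iN_j)R_is_j]
=\beta^{-1}\bigl[(\Gamma_i+\beta\E\,\partial_is_i)I_j-\delta\varrho_it_j\bigr].
\]
The contribution is therefore
$\beta^{-2}[-\Gamma_iI_j-\Gamma_jI_i+2\delta(\varrho_it_j+\varrho_jt_i)]$. Adding
\eqref{eq:T1} and \eqref{eq:T2} gives $S_{ij}$.
\end{proof}

\begin{lemma}\label{lem:sign}
Let $k<k_\sigma$, let $\sigma$ be large, and assume \eqref{eq:pressure}. Then
$\sum_{i,j}S_{ij}\le-\frac12K^2W_AW_B<0$.
\end{lemma}

\begin{proof}
Formula \eqref{eq:S} is bilinear, so the sum is the same expression in block
totals. In each block, \eqref{eq:virial} and \eqref{eq:pressure} give
\[
(K-4\beta\delta^2)M=2\Gamma+2(\delta-\beta)I-KW\ge4\delta I\ge0 .
\]
For large $\sigma$ we have $K>4\beta\delta^2$, so the term in $M_AM_B$ is
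nonpositive. Using \eqref{eq:pressure} and \eqref{eq:range} for the other terms,
\[
\beta^2\sum_{i,j}S_{ij}\le-\tfrac12K(W_AI_B+W_BI_A)+C\delta W_AW_B
\le-(K^2-C\delta)W_AW_B .\qedhere
\]
\end{proof}

\begin{remark}[Interpretation]
By Lemma~\ref{lem:soft} and \eqref{eq:S},
\[
\sum_{i,j}S_{ij}=-k^2W_A\,I_B-k^2W_B\,I_A+o(1).
\]
Up to $o(1)$, the factor $k^2W_A$ is the control cost of block $A$, and $I_B$ is
the estimation gain $b-\operatorname{mmse}(Q_B)$ of block $B$.
\end{remark}

\subsection{Proofs of Theorems~\ref{thm:main}(b) and~\ref{thm:limit}}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Suppose that $\sigma$ is large and that the product is a local minimizer.
Lemmas~\ref{lem:zigzag} and~\ref{lem:sign} give $S_{ij}<0$ for some pair $(i,j)$.
Choose smooth, compactly supported $\theta_i,\theta_j$ with $C\kappa<|S_{ij}|$.
Proposition~\ref{prop:shear} then contradicts local minimality.
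\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
\emph{Step 1: a uniform negative coefficient.} Since $J_\tau\to1$, the hypothesis
and \eqref{eq:gain} keep $I-KW$ above a positive constant in both blocks as
$\sigma\to\infty$. By Lemma~\ref{lem:fisher} and Fact~\ref{fact:LL}, it follows
that $k<k_\sigma$ and that $W$ is bounded away from $0$. Lemma~\ref{lem:soft} now
gives \eqref{eq:pressure} directly. By Lemma~\ref{lem:sign}, some $S_{ij}$ is at
most $-c$, with $c>0$ independent of $\sigma$.

\emph{Step 2: uniform approximation.} We need $\kappa$ small with $C^1$ norms
independent of $\sigma$. The derivative $Df$ is a positive semidefinite measure,
and $\int\gamma\,d(\operatorname{tr}Df)=\E[X\cdot Y]/\tau^2\le C$. Hence
$\int\gamma\,d|Du|\le C$. Let $w$ be $u_i$ truncated at the levels $\pm T$, where
$T\ge1$. Then $w\gamma$ has total variation at most $CT$, and therefore
\[
\|w(\cdot+y)-w\|_{L^1(\gamma)}\le CT|y|\qquad\text{for every shift }y .
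\]
Let $\theta_i$ be the mollification of $w$ at scale $\lambda\le1$. Its $C^1$ norm is
at most $CT/\lambda$, and $\|\theta_i-w\|_4^4\le CT^4\lambda$. Also
$\|w-u_i\|_4\le C/T$ by Lemma~\ref{lem:reg}. Fix $T$ large and then $\lambda$ small,
and treat $u_j$ likewise. With one small fixed $\epsilon$,
Proposition~\ref{prop:shear} gives
$J^\star_{a+b}\le J_a^\star+J_b^\star-c\epsilon^2/2$ for all large $\sigma$.

\emph{Step 3: the range of $k$.} In dimension one, let $Y$ solve
$Y+\sin(\sqrt2Y)/\sqrt2=X_0$. This map sends Lebesgue measure to the density
$1+\cos\sqrt2y$, whose Gaussian smoothing is $g(z)=1+e^{-1}\cos\sqrt2z$. Use the
decoder $z+g'(z)/g(z)$. The cost given $X_0$ is bounded and periodic, so its
expectation tends to its mean over a period. The mean squared displacement is
$\frac14$. The mean error is $1$ minus the mean of $g'^2/g$. Thus
\[
j_1(k)\le\tfrac14k^2+1-2\bigl(1-\sqrt{1-e^{-2}}\bigr).
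\]
In the stated range this gives $j_d\le dj_1<d$.
\end{proof}

\begin{remark}[The computed nine-point constellation]
The shear preserves the number of atoms. Its derivation uses only
$\nabla U=-2Ku$ and the fact that $m$ is a posterior mean. So \eqref{eq:S}, with
$\varrho_i=\E[u_iR_i]$, also applies to stationary scalar quantizers of the
finite-level program in~\cite{Z}. The $3\times3$ grid reported there for
$\sigma=5$, $k=0.2$ has levels $0,\pm7.06$ and thresholds $\pm3.53$. Treating it as
exactly stationary gives $S_{ij}\approx-0.14$, which suggests that the grid is a
saddle. This evaluation is an illustration and is not certified.
\end{remark}

\section{Arbitrary Parameters}\label{sec:all}

With more coordinates available, the choice between two equally good controllers
can itself carry a message.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The case $k\ge k_\sigma$ is in Corollary~\ref{cor:range}. Let $k<k_\sigma$, and let
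$Q$ be a scalar minimizer. By Fact~\ref{fact:LL} it is neither Gaussian nor a point
mass. Maxwell's characterization of the Gaussian then shows that some rotation of
the plane changes $Q\otimes Q$. Conjugating the product pair by that rotation
gives a second planar pair of cost $2J_1^\star$. The two pairs have different
observation laws, because Gaussian convolution is injective.

In dimension $2n+1$, apply the scalar encoder to the first coordinate. Let
$\beta_1=\mathbf 1\{Y_1>c\}$, with $c$ chosen so that this bit is not constant.
Knowing the bit would lower the error in the first coordinate by
\[
g=\E\bigl(\E[Y_1\mid Z_1,\beta_1]-\E[Y_1\mid Z_1]\bigr)^2>0 .
\]
On all $n$ remaining planes, use the first or the second planar encoder according
to the bit. The decoder recovers the bit from these planes by a likelihood-ratio
test. Its error probability is at most $\lambda^n$, where $\lambda<1$ is the
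Bhattacharyya coefficient of the two observation laws. It then applies the
estimators that match the recovered bit.

These estimators grow at most linearly, so the total squared error has $L^2$ norm
$O(n)$. By the Cauchy--Schwarz inequality, the cost is at most
\[
(2n+1)J_1^\star-g+O(n\lambda^{n/2}).
\]
This is below $(2n+1)J_1^\star$ for large $n$. Subadditivity extends the strict
inequality to every higher dimension.
\end{proof}

\section{Conclusion}\label{sec:end}

The scalar Witsenhausen optimum tensorizes to all dimensions only when it is
affine. For $k\ge4/3$, and for each fixed $k$ and dimension at large $\sigma$, the
failure is local: any product of two nonlinear optimizers can be improved by an
arbitrarily small deformation that couples them.

Two limitations remain.
\begin{itemize}
\item \emph{Moderate variance.} The constant $\sigma_0$ is not explicit, because
Lemma~\ref{lem:soft} has no rate. For $k<4/3$ and $\sigma<\sigma_0$, which may
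include the benchmark $k=0.2$, $\sigma=5$, we prove failure of tensorization only
in large dimension. We conjecture that $J_2^\star<2J_1^\star$ whenever
$k<k_\sigma$.
\item \emph{The joint optimum.} Our deformations identify descent directions from
the product. They do not identify the minimizer or the size of its advantage.
\end{itemize}

\end{document}
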